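# Momentum on the hyperspherical tangent bundle and the failure of token collapse for softmax attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the standard spherical model of a deep Transformer, almost every configuration of tokens collapses to a point, at every temperature and in every dimension. We show that this theorem does not survive momentum. For every inverse temperature $\beta>0$, every dimension $d\ge2$ and all large token counts, softmax attention with weak friction has an open set of solutions that never collapse. Under Nesterov's friction $3/t$, the speeds of these solutions grow linearly with depth. We also prove that friction above $\min\{\sinh\beta,\sqrt\beta\}$ restores almost sure collapse. Both friction bounds are independent of the dimension and of the number of tokens. Momentum derived from a joint action functional, by contrast, gives collapse at every constant positive friction.

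**AMS MSC Classifications (2020):** 68T07, 34C29, 34D06, 37N40

**Contents**

1. Preliminaries
2. The Transformer with momentum
3. Geometry background
4. Lagrangian background
5. Collapse under strong friction
6. Locked states on a great circle
7. Runaway tokens under weak friction

Appendix A. Bessel function calculation

## 1 Preliminaries

This paper asks whether the tokens of a deep Transformer still collapse when its layers carry momentum. We use the model of Geshkovski et al. (2025): $n$ tokens move on the unit sphere, depth plays the role of time, and the query, key and value matrices are the identity.

Without momentum, almost every initial configuration converges to a single point. For $d\ge3$ this follows from Markdahl et al. (2018), Criscitiello et al. (2024) and Geshkovski et al. (2025). The circle was settled by Polyanskiy et al. (2025). These results hold with or without the softmax denominator, which only changes the metric of a gradient flow.

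Two recent architectures add momentum. Zimin et al. (2026) keep the attention block and feed its output into a Nesterov update. Stein et al. (2026) derive damped Hamiltonian dynamics from the softmax metric, which produces correction terms, and compare them experimentally with momentum alone. Their theory is set in $\mathbb R^d$ and leaves the sphere aside. The inertial synchronization theorems of Choi et al. (2011) and Ha and Kim (2019) concern symmetric couplings, and softmax weights are not symmetric. To our knowledge, almost sure collapse under momentum had been neither proved nor disproved for softmax attention. We obtain three results.

We show that collapse fails under weak friction and under Nesterov friction, for every $\beta>0$ and $d\ge2$ (Theorem 3). This is our main result. The tokens form four groups that lock in resonance and drive one another around a great circle. Physicists have observed that forces violating action and reaction can cause heating and persistent rotation (Ivlev et al., 2015; Fruchart et al., 2021). We prove that the softmax denominator alone produces such a state, and that the state is stable.

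We show that collapse holds almost surely when the friction exceeds $\min\{\sinh\beta,\sqrt\beta,\sqrt{2\log n}\}$ (Theorem 2).

We show that any constant positive friction suffices if the denominator is removed, or if the geometric correction terms are included (Theorem 1).

## 2 The Transformer with momentum

Let $n,d\ge2$ and $\beta>0$. For $x=(x_1,\dots,x_n)\in(\mathbb S^{d-1})^n$, put

$$K_{ij}=e^{\beta\langle x_i,x_j\rangle},\qquad Z_i=\sum_jK_{ij},\qquad A_{ij}=\frac{K_{ij}}{Z_i},\qquad \mathcal X_i=\mathcal P^\perp_{x_i}\sum_jA_{ij}x_j,$$

where $\mathcal P_p^\perp y=y-\langle y,p\rangle p$. The model without momentum is $\dot x_i=\mathcal X_i$.

A momentum layer of step $h$ replaces the velocity $v_i$ by the tangential part of $(1-\gamma h)v_i+h\sum_jA_{ij}x_j$, and then normalizes $x_i+hv_i$. We study its continuous-depth form,

$$\mathcal P^\perp_{x_i}\ddot x_i+\gamma(t)\,\dot x_i=\mathcal X_i(x). \tag{1}$$

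Constant friction $\gamma>0$ is heavy-ball momentum. The friction $\gamma=\alpha/t$ with $\alpha\ge3$ is Nesterov momentum (Su et al., 2016). We write $v_i=\dot x_i$. Solutions exist for all later times because

$$\tfrac{d}{dt}|v_i|\le|\mathcal X_i|-\gamma|v_i|\le1-\gamma|v_i|. \tag{2}$$

A solution *collapses* if all $x_i(t)$ converge to one common point. "Almost every" refers to volume on the phase space $(T\mathbb S^{d-1})^n$.

## 3 Geometry background

We need coordinates for tokens moving quickly near a common great circle. Identify $\mathbb R^d=\mathbb C\oplus\mathbb R^{d-2}$ and let $K(s)=e^{\beta\cos s}$. For tokens $x_i=(e^{\mathrm i\theta_i},0)$, equation (1) becomes $\ddot\theta+\gamma\dot\theta=F(\theta)$, where

$$F_i(\theta)=\sum_jA_{ij}(\theta)\sin(\theta_j-\theta_i),\qquad A_{ij}(\theta)=\frac{K(\theta_i-\theta_j)}{\sum_lK(\theta_i-\theta_l)}. \tag{3}$$

Off the circle we use a rotating frame $Q(t)\in SO(d)$ with $\dot Q=Q\Omega$ and $\Omega(y,\xi)=(-W^\top\xi,Wy)$. The real-linear map $W:\mathbb C\to\mathbb R^{d-2}$ is chosen below. Let $y_i,z_i$ be the $\mathbb C$-components of $Q^\top x_i,Q^\top v_i$, and set

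$$\theta_i=\arg y_i,\qquad L_i=\det(y_i,z_i).$$

When $L_i\ne0$, there is a unique real-linear map $T_i$ with

$$Q^\top x_i=(y_i,T_iy_i),\qquad Q^\top v_i=(z_i,T_iz_i).$$

It is the *tilt* of the plane in which token $i$ moves.

By (1), $\ddot x_i$ equals $-\gamma v_i+\sum_jA_{ij}x_j$ plus a multiple of $x_i$. Differentiating the last display therefore gives the exact equations

$$\begin{aligned}
|y_i|^2\dot\theta_i&=L_i+\det(y_i,W^\top T_iy_i),\\
\dot L_i&=-\gamma L_i+\sum_jA_{ij}\det(y_i,y_j)+\operatorname{tr}(W^\top T_i)L_i,\\
\dot T_i&=W_i-W-T_iW^\top T_i,\qquad W_iu:=\frac{\det(y_i,u)}{L_i}\sum_jA_{ij}(T_j-T_i)y_j .
\end{aligned}$$

We take $W=W_1$ and choose the initial frame so that $T_1=0$. Then $T_1$ remains zero.

Write $T_iu=\operatorname{Re}(\zeta_iu)$ with $\zeta_i\in\mathbb C^{d-2}$. Throughout, $\|\cdot\|$ denotes the maximum over tokens of the Euclidean norm, and the induced operator norm. Suppose that $\|\zeta\|\le1$ and that all $|L_i|$ are comparable to a number $\sigma\ge1$. Then $|y_i|=1+O(\|\zeta\|^2)$, $A_{ij}=A_{ij}(\theta)(1+O(\|\zeta\|^2))$ and $W=O(\|\zeta\|/\sigma)$. Hence

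$$\begin{aligned}
\dot\theta&=L+O(\sigma\|\zeta\|^2),\qquad \dot L=-\gamma L+F(\theta)+O(\|\zeta\|^2),\\
\dot\zeta_i&=\Xi_i-\Xi_1+O(\|\zeta\|^3/\sigma),\qquad
\Xi_i=\frac{e^{-\mathrm i\theta_i}}{\mathrm iL_i}\sum_jA_{ij}(\theta)\operatorname{Re}\big[(\zeta_j-\zeta_i)e^{\mathrm i\theta_j}\big].
\end{aligned} \tag{4}$$

Since the rows of $A$ sum to one, the constants in (4) do not depend on $n$ or $d$. For the same reason, $F$ and its first two derivatives are bounded in terms of $\beta$ alone. When $d=2$ there are no tilts.

## 4 Lagrangian background

The field $\mathcal X_i$ is the spherical gradient at $x_i$ of $\Phi(t,y)=\beta^{-1}\log\sum_je^{\beta\langle y,x_j(t)\rangle}$. Thus each token in (1) solves a damped, projected Euler–Lagrange equation in the potential $\Phi$, with the trajectories inside $\Phi$ held fixed. The undamped single-token equation appears in Gracyk (2025).

A joint action for all tokens is built instead from the energy $E=\frac1{2\beta}\sum_{i,j}K_{ij}$. Its gradient $G$ has components $G_i=Z_i\mathcal X_i$, and its Hessian is

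$$\operatorname{Hess}E(v,v)=\frac12\sum_{i,j}K_{ij}\Big[\beta\big(\langle v_i,x_j\rangle+\langle x_i,v_j\rangle\big)^2+2\langle v_i,v_j\rangle-(|v_i|^2+|v_j|^2)\langle x_i,x_j\rangle\Big]. \tag{5}$$

For positive analytic masses $m_i(x)$, consider the time-weighted action (compare Wibisono et al., 2016)

$$\int e^{\int^t\gamma}\Big(\frac12\sum_im_i(x)|\dot x_i|^2+E(x)\Big)dt. \tag{6}$$

Its Euler–Lagrange equation has the form

$$\mathcal P^\perp_{x_i}\ddot x_i+\gamma v_i=G_i/m_i+\Gamma_i(x)[v,v], \tag{7}$$

with $\Gamma_i$ quadratic in $v$. The choice $m_i=n$ gives unnormalized attention with momentum. The choice $m_i=Z_i$ uses the metric of Geshkovski et al. (2025), and $\Gamma$ is then a spherical counterpart of the correction of Stein et al. (2026). Equation (1) is (7) with $m_i=Z_i$ and with $\Gamma$ deleted.

The next criterion follows the method of Haraux and Jendoubi (1998).

**Proposition 1.** *Consider an analytic equation of the form (7), with constant $\gamma>0$, whose solutions have bounded velocities. Suppose that along each solution one of the following holds for some $c>0$ and all large $t$.*

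*(a) The function $H=\frac12\sum_im_i|v_i|^2-E$ satisfies $\dot H\le-c|v|^2$.*

*(b) Some linear combination $\mathcal H$ of $E$, $\langle G,v\rangle$ and a quadratic form in $v$ with analytic coefficients satisfies $\dot{\mathcal H}\le-c(|v|+|G|)^2$.*

*Then almost every solution collapses.*

*Proof.* We show that every solution converges, and then that almost every limit is collapsed. Along a solution, $\frac d{dt}\langle G,v\rangle\ge c'|G|^2-C|v|^2$. So (a) implies (b), with $\mathcal H=H-\eta\langle G,v\rangle$ and $\eta>0$ small.

Under (b), $\mathcal H$ eventually decreases to a limit $\mathcal H_\infty$. If it reaches this limit, the solution is stationary. Otherwise, the inequality of Łojasiewicz (1963) gives $\vartheta\in(0,1)$ with

$$(\mathcal H-\mathcal H_\infty)^{\vartheta}\le C|\nabla\mathcal H|\le C'(|v|+|G|)$$

for large $t$. Thus $-\frac d{dt}(\mathcal H-\mathcal H_\infty)^{1-\vartheta}\ge c''(|v|+|G|)$. The solution has finite length in phase space and converges to an equilibrium $(x^*,0)$ with $G(x^*)=0$.

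If the tokens of $x^*$ are not all equal, then $\operatorname{Hess}E$ has a positive eigenvalue at $x^*$. For $d=2$ this is proved by Polyanskiy et al. (2025, Theorem 2.1, Corollary 3.3 and Section 5). For $d\ge3$ we use the test vectors of Markdahl et al. (2018). Insert $v_i=\mathcal P^\perp_{x_i}e$ in (5) and sum over an orthonormal basis of vectors $e$. The result is at least

$$\sum_{i,j}K_{ij}(1-\langle x_i,x_j\rangle)(d-2-\langle x_i,x_j\rangle)>0.$$

The linearization at $(x^*,0)$ is $\ddot\xi+\gamma\dot\xi=\operatorname{diag}(m_i)^{-1}\operatorname{Hess}E\,\xi$, so it has an exponentially growing solution. The time-one map is a local diffeomorphism. For such a map, the points converging to fixed points with an eigenvalue of modulus greater than one form a null set (Lee et al., 2019, Theorem 2). $\square$

**Theorem 1.** *For all $n,d\ge2$, $\beta>0$ and constant $\gamma>0$, almost every solution of the Euler–Lagrange equation of (6) collapses. For any friction $\gamma(t)\ge0$, all its solutions have bounded velocities.*

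*Proof.* The energy identity for (6) is $\dot H=-\gamma\sum_im_i|v_i|^2$. It bounds the velocities and gives condition (a). $\square$

## 5 Collapse under strong friction

**Theorem 2.** *Let $n,d\ge2$ and $\beta>0$. If the friction is constant and*

$$\gamma>\min\big\{\sinh\beta,\ \sqrt\beta,\ \sqrt{2\log n}\big\},$$

*then almost every solution of (1) collapses.*

*Proof.* We verify condition (a) for the last two thresholds and condition (b) for the first. Velocities are bounded by (2).

Since $A_{ij}\le K_{ij}/K_{ii}=e^{-\beta|x_i-x_j|^2/2}$,

$$\frac\beta2\sum_jA_{ij}|x_i-x_j|^2\le\sum_jA_{ij}\log\frac1{A_{ij}}\le\log n .$$

Also $|\mathcal P^\perp_{x_i}x_j|=|\mathcal P^\perp_{x_j}x_i|\le\min\{1,|x_i-x_j|\}$. Therefore

$$\sum_jA_{ij}|\mathcal P^\perp_{x_i}x_j|\le\varrho:=\min\{1,\sqrt{2\log n/\beta}\}.$$

This gives $|\dot Z_i|\le2\beta\varrho\|v\|Z_i$. By (2) it also gives $\limsup\|v\|\le\varrho/\gamma$. With $m_i=Z_i$, we obtain

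$$\dot H=\sum_i\Big(\frac{\dot Z_i}2-\gamma Z_i\Big)|v_i|^2\le-\Big(\gamma-\frac{\beta\varrho^2}\gamma-o(1)\Big)\sum_iZ_i|v_i|^2 .$$

So (a) holds if $\gamma^2>\beta\varrho^2=\min\{\beta,2\log n\}$.

Now put $r_i=n/Z_i\in[e^{-\beta},e^\beta]$ and $g=G/n$, so that $\mathcal X_i=r_ig_i$. The matrix $(K_{ij})$ is positive semidefinite, so (5) yields $\operatorname{Hess}E(v,v)\ge-\sum_iZ_i|v_i|^2$. Let $\kappa=\sqrt{1+\gamma^2}$ and

$$\mathcal H=\kappa|v|^2-\gamma\langle g,v\rangle-(2+\gamma^2)E/n .$$

Then

$$\dot{\mathcal H}\le-\sum_i\Big[\gamma(2\kappa-r_i^{-1})|v_i|^2-2(\kappa r_i-1)\langle g_i,v_i\rangle+\gamma r_i|g_i|^2\Big].$$

The determinant of the quadratic form in brackets is $\kappa^2r_i(2\kappa-r_i-r_i^{-1})$. It is uniformly positive if $\kappa>\cosh\beta$, that is, if $\gamma>\sinh\beta$. This gives (b). $\square$

## 6 Locked states on a great circle

Fix $k\in\mathbb Z^n$ with $k_1=0$ and $k_2=3$. Tokens whose relative velocities are a large multiple of $k$ feel averaged forces. We define

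$$\operatorname{av}g(\theta)=\frac1{2\pi}\int_0^{2\pi}g(\theta+\psi k)\,d\psi,\qquad\mathcal F=\operatorname{av}F,\qquad c_{ij}=\operatorname{av}\big[A_{ij}e^{\mathrm i(\theta_j-\theta_i)}\big].$$

Then $\mathcal F_i=\operatorname{Im}\sum_jc_{ij}$, and $\mathcal F$ is invariant under translation along $\mathbf 1$ and $k$. We remove these two directions with

$$\ell(z)=\frac{z_2-z_1}3,\qquad\Pi_0z=z-z_1\mathbf 1,\qquad\Pi z=\Pi_0z-\ell(z)k .$$

Call $\theta^*$ *locked* if $\nu=\mathcal F(\theta^*)$ has the form $\nu_0\mathbf 1+\lambda k$. The mean forces then preserve the resonance among the velocities. When all $\nu_i\neq0$, stability is governed by two operators evaluated at $\theta^*$.

* **Within the circle:** let $B=\Pi\,D\mathcal F$ on the range of $\Pi$, and $\mathcal B=\begin{pmatrix}0&I\\B&0\end{pmatrix}$.
* **For the tilts:** let $(M\zeta)_i=\frac1{2\mathrm i\nu_i}\sum_jc_{ij}(\zeta_j-\zeta_i)$, and $M_0=\Pi_0M$ on the range of $\Pi_0$.

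**Proposition 2.** *For every $\beta>0$ there are $N,n_0,C_0$ with the following property. For each $n\ge n_0$, the tokens split into four groups of size at least $n/C_0$, on which $k$ takes the four distinct values $0,3,N,2N$, and there is a locked state with*

$$C_0^{-1}\le|\nu_0|\le\lambda/4,\qquad\|\mathcal B^{-1}\|\le C_0,\qquad\sup_{t\in\mathbb R}\|e^{t\mathcal B}\|\le C_0,\qquad\|e^{tM_0}\|\le C_0e^{-9t/20}\quad(t\ge0).$$

*Remark.* The two smallest groups sit in potential wells created by the two largest. We choose wells in which they push on each other. The reactions that they transmit to the larger groups do not cancel, and the remainder drives the whole system.

*Proof.* We first replace each group by one weighted particle $a\in\{0,1,2,3\}$. In (3) we use

$$A_{ab}=\frac{w_bK(\theta_a-\theta_b)}{\sum_lw_lK(\theta_a-\theta_l)},\qquad k=(0,3,N,2N),\qquad w=(1,\varepsilon u_1,\varepsilon u_2,\varepsilon u_3),\qquad u=(1,\delta,\delta).$$

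Particles $0$ and $1$ are the two reference indices in $\Pi$ and $\Pi_0$. The integer $N$ is even and not divisible by $3$. We choose $N$ large, then $\delta$ small, then $\varepsilon$ small. Constants denoted $C_\beta,c_\beta$ depend only on $\beta$. We write $I_p=I_p(\beta)$ for the modified Bessel functions.

*Step 1: the limit $\varepsilon\to0$.* Set $\theta_0=0$, $s_a=\theta_a+k_a\psi$ and $U(s,s')=K(s-s')/K(s)$. At the configuration $\theta+\psi k$, for $a,b\ge1$,

$$A_{ab}=\varepsilon u_bU(s_a,s_b)+O(\varepsilon^2),\qquad A_{a0}=1-\sum_{b\ge1}A_{ab},$$

$$A_{0b}=\varepsilon u_be^{-\beta}K(s_b)\Big(1-\varepsilon e^{-\beta}\sum_{l\ge1}u_lK(s_l)\Big)+O(\varepsilon^3).$$

Odd functions of a single $s_a$ average to zero, and so does $e^{-\mathrm is_a}$. Hence $\mathcal F_a/\varepsilon$ for $a\ge1$, $\mathcal F_0/\varepsilon^2$, and the off-diagonal entries of $c/\varepsilon$ extend analytically to $\varepsilon=0$. Denote their values there by $f_a$, $f_0$ and $\hat c$. For distinct $a,b\ge1$,

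$$\begin{aligned}
f_a&=\sum_{b\ge1,\,b\ne a}f_{ab},\qquad f_{ab}=\frac{u_b}\beta\,\partial_{\theta_a}\operatorname{av}U(s_a,s_b),\\
f_0&=\frac{e^{-2\beta}}\beta\sum_{1\le a<b}u_au_b(\partial_{\theta_a}+\partial_{\theta_b})\operatorname{av}[K(s_a)K(s_b)],\\
\hat c_{ab}&=u_b\operatorname{av}\big[U(s_a,s_b)e^{\mathrm i(s_b-s_a)}\big],\\
\hat c_{a0}&=-\sum_{l\ge1}u_l\operatorname{av}\big[U(s_a,s_l)e^{-\mathrm is_a}\big],\qquad\hat c_{0b}=u_be^{-\beta}I_1 .
\end{aligned} \tag{8}$$

The $\psi$-derivative of $U(s_a,s_b)$ has mean zero, which gives

$$\operatorname{Im}\hat c_{ab}=k_af_{ab}/k_b. \tag{9}$$

Define

$$R_{p,q}(\tau)=\sum_{l\in\mathbb Z}I_{pl}I_{ql}\cos l\tau,\qquad S_{p,q}=-R_{p,q}''(0)>0.$$

For $a\in\{2,3\}$ write $m=k_a$ and $\tau_a=3\theta_a-m\theta_1-\pi$. Also put $\tau=2\theta_2-\theta_3-\pi$. These angles are taken modulo $2\pi$. Appendix A evaluates the averages in (8), giving

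$$\begin{aligned}
\beta f_{a1}&=3R'_{m,m-3}(\tau_a),&\beta f_{1a}&=-\delta mR'_{3,m-3}(\tau_a),\\
\beta f_{23}&=2\delta R'_{1,1}(\tau),&\beta f_{32}&=-\delta R'_{1,2}(\tau),
\end{aligned} \tag{10}$$

$$\beta e^{2\beta}f_0=\delta\sum_{a=2,3}(3-m)R'_{m,3}(\tau_a+\pi)+\delta^2R'_{1,2}(\tau+\pi). \tag{11}$$

*Step 2: locking.* Set $\theta_1=0$. At $\varepsilon=0$, the locking equations $\Pi\mathcal F/\varepsilon=0$ read $f_a=k_af_1/3$ for $a=2,3$. At $\delta=0$ they are solved by $(\theta_2,\theta_3)=(\pi,\pi/3)$, where $\tau_2=\tau_3=0$ and $\tau=2\pi/3$. Their Jacobian there is

$$-\frac9\beta\operatorname{diag}(S_{N,N-3},\,S_{2N,2N-3}). \tag{12}$$

Its eigenvalues are negative and distinct. By the implicit function theorem the solution continues to small $\delta>0$, and the Jacobian keeps this property.

Along the continuation, $\tau_a=O(\delta)$, so $f_1=O(\delta^2)$. Equation (10) then gives

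$$\tau_a=\frac{\delta\,b_a}{3S_{m,m-3}}+O(\delta^2),\qquad b_2=2R'_{1,1}(2\pi/3),\qquad b_3=-R'_{1,2}(2\pi/3).$$

The numbers $b_a$ do not depend on $N$, and $b_3>0$ by Appendix A. Substitute into (10) and (11), and use the asymptotics (18) of the appendix. As $N\to\infty$,

$$\lim_{\delta\to0}\frac{\beta f_{1a}}{\delta^2}=(1+o(1))\frac{m\,b_aI_3}{3I_m},\qquad
\lim_{\delta\to0}\frac{\beta e^{2\beta}f_0}{\delta^2}=-\sum_{a=2,3}(1+o(1))\frac{(m-3)b_aI_3}{3I_{m-3}}+O(1).$$

The terms with $m=2N$ dominate. Put $\Lambda=f_1/3$, so that $f_a=k_a\Lambda$ for all $a\ge1$. For $N$ large and then $\delta$ small,

$$\Lambda\ge c_\beta\frac{N\delta^2}{I_{2N}},\qquad|f_{12}|+|f_{13}|\le4\Lambda,\qquad f_0<0. \tag{13}$$

*Step 3: two of the tilt eigenvalues.* Let $\hat C$ be the $4\times4$ matrix with off-diagonal entries $\hat c_{ab}$ and zero row sums. We solve

$$\hat C\zeta=\mu\operatorname{diag}(k)\,\zeta. \tag{14}$$

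Row $0$ says $\sum_{b\ge1}u_b(\zeta_b-\zeta_0)=0$. With $z_a=\zeta_a-\zeta_1$, this is $\zeta_1-\zeta_0=-\frac\delta{1+2\delta}(z_2+z_3)$.

For $a,b\ge1$ put $\Theta_{ab}=\hat C_{ab}/k_a$ and $\rho_a=\sum_{b\ge1}\Theta_{ab}=-\hat c_{a0}/k_a$. Divide row $a\ge1$ by $k_a$, and subtract row $1$ from rows $2$ and $3$. This gives $Dz=\mu z$, where

$$D_{ab}=\Theta_{ab}-\Theta_{1b}-\frac\delta{1+2\delta}(\rho_a-\rho_1),\qquad a,b\in\{2,3\}.$$

Conversely, every eigenvector of $D$ with $\mu\ne0$ yields a solution of (14), since row $1$ then determines $\zeta_1$.

From (8) and $U\le e^{2\beta}$ we get $|D_{23}|,|D_{32}|\le C_\beta\delta$. By (9) and $f_a=k_a\Lambda$,

$$\operatorname{Im}\Theta_{aa}=-\Lambda,\qquad\operatorname{Im}\Theta_{ab}=f_{ab}/k_b\quad(a\ne b).$$

We have $|f_{23}|,|f_{32}|\le C_\beta\delta$. For fixed $N$, the quantities $\Lambda$, $f_{12}$, $f_{13}$, $f_{21}+f_{23}$ and $f_{31}+f_{32}$ are all $O(\delta^2)$. So $|\operatorname{Im}\rho_a|\le C_\beta\delta$ for small $\delta$, and

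$$|\operatorname{Im}D_{aa}+\Lambda|\le4\Lambda/N+C_\beta\delta^2 .$$

As $\delta\to0$,

$$-k_aD_{aa}\to\operatorname{av}\big[U(s_a,s_1)(e^{\mathrm i(s_1-s_a)}-e^{-\mathrm is_a})\big].$$

By Appendix A, this limit tends to $2I_0I_1$ as $N\to\infty$. Hence $|D_{22}|$, $|D_{33}|$ and $|D_{22}-D_{33}|$ are at least $c_\beta/N$. For small $\delta$, the eigenvalues $\mu_2,\mu_3$ of $D$ are therefore distinct and nonzero, with

$$|\mu_a-D_{aa}|\le\frac{2|D_{23}D_{32}|}{|D_{22}-D_{33}|}\le C_\beta N\delta^2 .$$

Combining these bounds with (13), for $N$ large,

$$\Big|\operatorname{Re}\frac{\mu_a}{2\mathrm i\Lambda}+\frac12\Big|=\frac{|\operatorname{Im}\mu_a+\Lambda|}{2\Lambda}\le C_\beta\Big(\frac1N+I_{2N}\Big)<\frac1{20}. \tag{15}$$

*Step 4: positive $\varepsilon$.* The implicit function theorem continues the locked state to small $\varepsilon>0$. The matrix $B/\varepsilon$ is the Jacobian of the locking equations, so $B$ has distinct negative eigenvalues. Also $\lambda=\varepsilon\Lambda+O(\varepsilon^2)$ and $\nu_0=\varepsilon^2f_0+O(\varepsilon^3)$, so $0<|\nu_0|<\lambda/4$.

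The eigenvalues of $M$ are the roots in $z$ of $\det\big(2\mathrm i\varepsilon^{-1}\operatorname{diag}(\nu)(M-z)\big)$. As $\varepsilon\to0$, this polynomial converges to $\det(\hat C-2\mathrm i\Lambda z\operatorname{diag}(k))$. The limit is a nonzero cubic, because $\hat C_{00}\ne0$. By (15), $M$ has two distinct eigenvalues with real parts in $(-\frac{11}{20},-\frac9{20})$.

A third eigenvalue is $0$, with eigenvector $\mathbf 1$. Every diagonal entry of $M$ has real part exactly $-\frac12$, so $\operatorname{Re}\operatorname{tr}M=-2$. The fourth eigenvalue thus has real part below $-\frac9{10}$. All eigenvalues of $M_0$ therefore have real part below $-\frac9{20}$.

We also need the numbers $e_a=\partial_{\theta_a}\mathcal F_a-\operatorname{av}A_{aa}$ to be negative. As $\varepsilon\to0$, we have $e_0\to-1$ and $e_a/\varepsilon\to\partial_{\theta_a}f_a-u_ae^\beta I_0$ for $a\ge1$. For small $\delta$, this limit is negative when $a=1$ because $\partial_{\theta_1}f_1=O(\delta)$, and when $a=2,3$ by (12).

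*Step 5: from four particles to $n$ tokens.* Normalize $w$ to have sum one. All the conclusions of Step 4 persist on a compact neighborhood of $w$ in the open simplex. For $n\ge n_0$, this neighborhood contains a vector $w'$ with every $nw'_a$ an integer. Place $nw'_a$ tokens at particle $a$, with token $1$ in group $0$ and token $2$ in group $1$. This configuration is locked.

Split a vector into its group means and its four mean-zero parts, one in each group. These projections have norm at most $2$. By symmetry within groups, $D\mathcal F$ and $M$ preserve the splitting. On the group means they act as the $4\times4$ matrices above.

For distinct coincident tokens, $\partial_{\theta_j}F_i=A_{ij}$. It follows that $D\mathcal F$ acts on the mean-zero part of group $a$ as the scalar $e_a<0$. On the same part, $M$ acts as $-\sum_bc_{ab}/(2\mathrm i\nu_a)$, whose real part is $-\frac12$.

Thus $B$ is diagonalizable with negative eigenvalues, and the spectrum of $M_0$ lies in $\{\operatorname{Re}z<-\frac9{20}\}$. The blocks depend on $n$ only through $w'$, continuously, and the $2\times2$ block of $B$ has simple eigenvalues. Compactness gives the stated bounds with $C_0$ independent of $n$. $\square$

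## 7 Runaway tokens under weak friction

**Theorem 3.** *For every $\beta>0$ there are $n_0,\gamma_0,c,C>0$, depending only on $\beta$, such that the following holds for equation (1) whenever $d\ge2$ and $n\ge n_0$.*

*(a) Let $\gamma\in(0,\gamma_0]$ be constant. There is a nonempty open set of initial data, all with $\max_i|v_i(0)|\le C$, whose solutions satisfy $\min_i|v_i(t)|\ge c/\gamma$ for all large $t$.*

*(b) Let $\gamma=\alpha/t$ with $\alpha\ge3$, and let $t_0>0$. There is a nonempty open set of data at time $t_0$ whose solutions satisfy $\min_i|v_i(t)|\ge ct/\alpha$ for all large $t$.*

*In both cases the tokens split into four groups, each of size at least $cn$, and*

$$\liminf_{t\to\infty}\,\langle x_i(t),x_j(t)\rangle\le-\tfrac12$$

*whenever $i$ and $j$ are in different groups. In particular, none of these solutions collapses.*

*Remark.* By (2), the orders $1/\gamma$ and $t/\alpha$ are the largest possible. Part (b) also shows that (1) with Nesterov friction is not a damped Newton equation for any smooth metric and potential on $(\mathbb S^{d-1})^n$, since such equations have bounded velocities.

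*Proof.* We show that solutions starting near the locked state of Proposition 2 stay near it forever. The changes of variables are those of classical averaging (Sanders et al., 2007). We write them out because the damping is as weak as the first averaging errors.

*Step 1: the speed scale.* Let $\sigma_0$ be a large constant, depending only on $\beta$, to be fixed at the end. We choose a solution of $\dot\sigma=1-\gamma\sigma$ and a time $T$ as follows.

* In case (a), put $\gamma_0=3/(4\sigma_0)$ and $\sigma(0)=\sigma_0$. Define $T\ge0$ by $\gamma\sigma(T)=\frac34$. Then $\sigma\to1/\gamma$.
* In case (b), put $\sigma=t/(\alpha+1)$ and $T=\max\{t_0,(\alpha+1)\sigma_0\}$.

For $t\ge0$ in case (a), and $t\ge T$ in case (b), we have $\sigma\ge\sigma_0$, $\gamma\le1/\sigma$ and $|\dot\gamma|\le\sigma^{-2}$. For $t\ge T$ we also have $\gamma\sigma\ge\frac34$ and $0\le\dot\sigma\le\frac14$.

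In the coordinates of Section 3, write

$$\theta=\theta^*+\chi\mathbf 1+\psi k+\phi,\qquad L=L_1\mathbf 1+\omega k+p,$$

with $\phi$ and $p$ in the range of $\Pi$. Define the periodic functions

$$h(\psi)=F(\theta^*+\psi k),\qquad g=\Pi h,\qquad J(\psi)=\Pi\,DF(\theta^*+\psi k).$$

Their means are $\nu$, $0$ and $B$. A superscript $(1)$ denotes the mean-zero primitive of a periodic function minus its mean, and $(2)$ denotes this operation applied twice. Put $q=p-\omega^{-1}g^{(1)}(\psi)$.

We will propagate the bounds

$$\|L-\sigma\nu\|\le1,\qquad\|\phi\|,\|q\|\le\sigma^{-5/4},\qquad\|\zeta\|\le\sigma^{-7/4}. \tag{16}$$

While they hold, $\omega$ and all $|L_i|$ are comparable to $\sigma$, so (4) applies. All constants below depend only on $\beta$, and not on $\sigma_0$. We write $\simeq$ for equality up to $O(\sigma^{-5/2})$. From (4),

$$\dot\psi\simeq\omega,\qquad\dot\phi\simeq p,\qquad\dot p\simeq-\gamma p+g+J\phi,\qquad\dot\omega=\ell(h)-\gamma\omega+O(\sigma^{-5/4}).$$

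In particular, $\dot\omega=O(1)$.

*Step 2: the speeds.* The vector $\hat L=L-\sigma\nu-\omega^{-1}h^{(1)}$ satisfies

$$\dot{\hat L}=-\gamma\hat L+O(\sigma^{-5/4}). \tag{17a}$$

*Step 3: oscillations within the circle.* Differentiating $q$ gives

$$\dot q\simeq-\gamma q+J\phi-2\gamma\omega^{-1}g^{(1)}+\omega^{-2}\ell(h)g^{(1)}.$$

Define $Y=(Y_1,Y_2)$ by

$$Y_1=\phi-\omega^{-2}g^{(2)},\qquad Y_2=q-\omega^{-1}J^{(1)}\phi+\tfrac\gamma2\phi+\tfrac32\gamma\omega^{-2}g^{(2)}.$$

Using $\dot\phi\simeq q+\omega^{-1}g^{(1)}$, we find that the terms in $\gamma\omega^{-1}g^{(1)}$ cancel, and

$$\dot Y\simeq\big(\mathcal B-\tfrac\gamma2+\omega^{-1}\mathcal J(\psi)\big)Y+\omega^{-2}r(\psi).$$

Here $\mathcal J=\operatorname{diag}(J^{(1)},-J^{(1)})$ has mean zero, and

$$r=\big(0,\ Bg^{(2)}+\ell(h)g^{(1)}-J^{(1)}g^{(1)}\big).$$

Let $r_0$ be the mean of $r$, and set

$$\hat Y=Y-\omega^{-2}\mathcal J^{(1)}Y-\omega^{-3}r^{(1)}+\omega^{-2}\mathcal B^{-1}r_0 .$$

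Then $\hat Y=(\phi,q)+O(\sigma^{-2})$ and

$$\dot{\hat Y}=\big(\mathcal B-\tfrac\gamma2\big)\hat Y+O(\sigma^{-5/2}). \tag{17b}$$

*Step 4: the tilts.* Expanding the real part in (4), and using $L_i^{-1}=(\sigma\nu_i)^{-1}+O(\sigma^{-2})$, gives

$$\dot\zeta=\sigma^{-1}\big[M_1(\psi)\zeta+e^{-2\mathrm i\chi}M_2(\psi)\bar\zeta\big]+O(\sigma^{-2}\|\zeta\|).$$

The matrices $M_1,M_2$ are bounded and periodic, and $M_1$ has mean $M_0$. Let $P_1=\lambda^{-1}M_1^{(1)}$. Let $P_2$ be the periodic solution of $\lambda P_2'-2\mathrm i\nu_0P_2=M_2$. It exists and is bounded because $e^{4\pi\mathrm i\nu_0/\lambda}$ is bounded away from $1$.

We have $\dot\psi=\sigma\lambda+O(1)$ and $\dot\chi=\sigma\nu_0+O(1)$. So $\hat\zeta=\zeta-\sigma^{-2}(P_1\zeta+e^{-2\mathrm i\chi}P_2\bar\zeta)$ satisfies

$$\dot{\hat\zeta}=\sigma^{-1}M_0\hat\zeta+O(\sigma^{-15/4}). \tag{17c}$$

The norm of $e^{tM_0}$ is its largest absolute row sum. Its bound therefore also applies to $\mathbb C^{d-2}$-valued entries.

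*Step 5: forward in time.* Let $\Delta(s,t)=\int_s^t\sigma^{-1}$. For $T\le s\le t$ we have $\sigma(t)/\sigma(s)\le e^{\Delta(s,t)/4}$. Hence, whenever $\kappa>\eta/4\ge0$,

$$e^{-\kappa\Delta(T,t)}\le\Big(\frac{\sigma(T)}{\sigma(t)}\Big)^\eta,\qquad\int_T^te^{-\kappa\Delta(s,t)}\sigma(s)^{-1-\eta}ds\le\frac{\sigma(t)^{-\eta}}{\kappa-\eta/4}.$$

At time $T$, take the reference datum

$$\zeta=0,\qquad\theta=\theta^*,\qquad L=\sigma\nu+(\lambda\sigma)^{-1}g^{(1)}(0).$$

It has $\phi=q=0$. For nearby data, choose the initial frame close to the identity with $T_1=0$. On an open neighborhood $\mathcal U$ of the reference datum in $(T\mathbb S^{d-1})^n$, we then have

$$\|L-\sigma\nu\|<\sigma(T)^{-1/2},\qquad\|\phi\|,\|q\|,\|\zeta\|<\sigma(T)^{-2}.$$

Apply variation of constants to (17a), (17b) and (17c), using Proposition 2. The respective pairs $(\kappa,\eta)$ are $(\frac34,0)$, $(\frac38,\frac54)$ and $(\frac9{20},\frac74)$. For data in $\mathcal U$, as long as (16) holds,

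$$\|L-\sigma\nu\|+\sigma^{5/4}(\|\phi\|+\|q\|)+\sigma^{7/4}\|\zeta\|\le C_\beta\,\sigma_0^{-1/4}.$$

For large $\sigma_0$ the right side is below $\frac12$. By continuity, (16) holds for all $t\ge T$.

Consequently $|v_i|\ge|L_i|\ge\sigma/C_0-1$, which gives the speed bounds. Moreover $\psi(t)\to\infty$, and

$$\langle x_i,x_j\rangle=\cos\big(\theta_i^*-\theta_j^*+(k_i-k_j)\psi(t)\big)+O(\sigma^{-5/4}).$$

This gives the claim about different groups. In case (b), we pull $\mathcal U$ back to time $t_0$ by the flow, which is a diffeomorphism of phase space.

*Step 6: bounded initial speeds in case (a).* Follow the reference datum backward from $T$. Its tilts remain zero. On $[0,T]$ we have $\dot\sigma\ge\frac14$ and $\gamma T\le\log4$. Integrating (17a) and (17b) backward gives, as long as (16) holds,

$$\|L-\sigma\nu\|\le C_\beta\sigma^{-1/4},\qquad\|\phi\|+\|q\|\le C_\beta\sigma^{-3/2}.$$

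For large $\sigma_0$ these bounds improve (16), which therefore holds down to $t=0$. Thus the reference solution has $\|v(0)\|\le\sigma_0+1$. The required open set is the preimage of $\mathcal U$ at time $0$, intersected with $\{\|v\|<\sigma_0+2\}$. $\square$

*Remark.* Let $\gamma_*(\beta)$ be the supremum of the constant frictions at which almost sure collapse fails for some $n$ and $d$. Theorems 2 and 3 give

$$0<\gamma_*(\beta)\le\min\{\sinh\beta,\sqrt\beta\}\qquad\text{for every }\beta>0.$$

By Theorem 1, the corresponding quantity is zero for unnormalized attention and for geometrically corrected softmax attention.

*Remark.* We have not determined the value of $\gamma_*(\beta)$. The construction gives very large $n_0$ and very small $\gamma_0$ and $c$, and one of its four groups contains most of the tokens. Its initial momenta are nonzero, so it does not decide what happens to tokens started exactly at rest.

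## Appendix A. Bessel function calculation

This appendix supplies the averages used in Section 6. We have $K(s)=\sum_qI_qe^{\mathrm iqs}$, where $I_{-q}=I_q>0$ and $I_q$ is strictly decreasing in $q\ge0$. Thus

$$U(s,s')=\sum_{p,q}(-1)^pI_pI_q\,e^{\mathrm i((p+q)s-qs')}.$$

*The resonant averages.* In $\operatorname{av}U(s_a,s_b)$, only the terms with $(p+q)k_a=qk_b$ survive. For $a\in\{2,3\}$, the number $m=k_a$ is even and coprime to $3$. The surviving pairs $(p,q)$ are the integer multiples of the generators below.

| Average | Generator $(p,q)$ | Value |
|---|---|---|
| $\operatorname{av}U(s_a,s_1)$ | $(3-m,\ m)$ | $R_{m,m-3}(\tau_a)$ |
| $\operatorname{av}U(s_1,s_a)$ | $(m-3,\ 3)$ | $R_{3,m-3}(\tau_a)$ |
| $\operatorname{av}U(s_2,s_3)$ | $(1,\ 1)$ | $R_{1,1}(\tau)$ |
| $\operatorname{av}U(s_3,s_2)$ | $(-1,\ 2)$ | $R_{1,2}(\tau)$ |

Each generator has $p$ odd, which accounts for the shift by $\pi$ in $\tau_a$ and $\tau$. In the same way,

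$$\operatorname{av}[K(s_1)K(s_a)]=R_{m,3}(\tau_a+\pi),\qquad\operatorname{av}[K(s_2)K(s_3)]=R_{1,2}(\tau+\pi).$$

Differentiating these expressions gives (10) and (11).

*The limit in Step 3.* The expression $U(s_a,s_1)(e^{\mathrm i(s_1-s_a)}-e^{-\mathrm is_a})$ is a fixed smooth function of $(s_a,s_a-s_1)$. Its surviving Fourier modes are multiples of $(3-m,m)$. As $m\to\infty$, its average therefore tends to its mean over the two-torus, which is $2I_0I_1$.

*Large orders.* The power series of $I_p$ gives $I_{p+1}\le\frac\beta{2(p+1)}I_p$. Hence $\sum_{l\ge2}l^2I_{pl}=o(I_p)$ as $p\to\infty$. Since $I_{ql}\le I_q$ for $q,l\ge1$, it follows that

$$S_{p,q}=(2+o(1))I_pI_q,\qquad R''_{p,q}(\pi)=(2+o(1))I_pI_q \tag{18}$$

for $p,q\ge1$ as $\max\{p,q\}\to\infty$.

*The sign of $b_3$.* Let $\Psi(s)=\cosh(\beta\cos(s/2))=\sum_lI_{2l}e^{\mathrm ils}$. This function is even, and $\Psi'<0$ on $(0,\pi)$. Since $R_{1,2}$ is the convolution of $\Psi$ and $K$,

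$$R'_{1,2}(\tau)=\frac1{2\pi}\int_0^\pi\Psi'(s)\big[K(\tau-s)-K(\tau+s)\big]ds<0\qquad\text{for }0<\tau<\pi.$$

The bracket is positive because $\cos(\tau-s)-\cos(\tau+s)=2\sin\tau\sin s>0$. Taking $\tau=2\pi/3$ gives $b_3>0$.
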